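# Finding the Exact Mode of an Epanechnikov Kernel Density Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a deterministic algorithm that finds the exact global maximum of the Epanechnikov kernel density estimate in a fixed dimension $d\ge 2$. For $n$ i.i.d. observations from an arbitrary distribution and any nonrandom smoothing factor, its expected time is $O(n^{\max(1,d/4)})$ up to logarithmic factors. This is almost linear for $d\le 4$, although the estimate can have on the order of $n^d$ pieces. For smooth densities with nondegenerate peaks and smoothing factors of the usual order, the expected time is almost linear in every fixed dimension. Under the randomized strong exponential time hypothesis, no algorithm has an exponent below $(d-1)/4$ for all i.i.d. samples, or below $d-1$ for arbitrary data.

**Index Terms**—Algorithms, complexity, density estimation, expected time, mean shift, mode.

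## I. Introduction

Given data $X_1,\dots,X_n$ in $R^d$ and a smoothing factor $h>0$, consider the estimate

$$f_n(x)=\frac1{nh^d}\sum_{i=1}^n K((x-X_i)/h),\qquad K(x)=c_d(1-\|x\|^2)_+ ,$$

where $K$ is Epanechnikov's kernel [7]. We call a global maximizer of $f_n$ a *mode*. It is wanted in

a) *Estimation of the mode of a density* [16].

b) *Mean shift methods*, which climb $f_n$ toward its peaks [5].

c) *Robust estimation of location*, since a mode minimizes $\sum_i\min(\|x-X_i\|^2,h^2)$.

d) *Monte Carlo and bootstrap studies* of these procedures.

Devroye and Machell [6] studied the expected time needed to evaluate $f_n$ exactly, without assuming any smoothness of the underlying density. For $d=1$ they stored $f_n$ as a spline, from which the mode can be read off in linear time. For $d>1$ they proposed to separate the data near $x$ into a *core*, summarized by one quadratic polynomial, and a *shell*, examined point by point. This speeds up one evaluation, but it does not say where to evaluate. If a ball of radius $h$ holds about $m$ observations, then $f_n$ can have on the order of $nm^{d-1}$ quadratic pieces.

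The exact methods known to us enumerate these pieces (see, e.g., Liu and Jiang [12]). Mean shift reaches only a local maximum [9]. Provable approximations are given in [11] for the normal kernel and in [13] for other kernels. The difficulty has also been avoided by changing the estimator, either by maximizing over the data points [1] or by using histograms [2].

We show that nearly all the pieces can be ignored when the data are i.i.d., whatever their distribution $\mu$. Put

$$m=1+n\sup_x\mu\{z:\|z-x\|\le h\}.$$

Up to powers of $\log n$, our results for fixed $d\ge2$ are as follows.

1) One deterministic algorithm finds all the modes of every data set. For i.i.d. data and nonrandom $h$, its expected time is $O(nm^{(d/4-1)_+})$, uniformly in $\mu$ and $h$ (Theorem 3.1).

2) For a smooth density with nondegenerate peaks and $h$ of order $n^{-1/(d+4)}$, its expected time is $O(n)$ in every dimension (Theorem 3.3).

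3) Under the randomized strong exponential time hypothesis, the best exponent of $n$ lies between $d-1$ and $d$ for arbitrary data. For i.i.d. data and $d\ge4$, it lies between $(d-1)/4$ and $d/4$ (Theorems 2.1, 3.1, and 4.1).

The principle that randomness separates an optimum from its competitors is due to Mulmuley, Vazirani, and Vazirani [15]. Beier and Vöcking [3] used it to turn computations of increasing precision into exact algorithms. They require random coefficients with bounded densities. Here $\mu$ may be singular or discrete, and the only randomness is that of sampling.

As in [6], arithmetic operations, comparisons, and truncation take unit time. When the $X_i/h$ have coordinates of $O(\log n)$ bits, our algorithm needs only exact arithmetic on $O(\log n)$-bit integers. Unless stated otherwise, $c$, $C$, and the constants in $O(\cdot)$ are positive and depend only upon $d$. The symbol $\tilde O$ also hides a factor $(\log n)^C$. We assume that $n$ exceeds a constant, since smaller cases can be solved by trying the centroids of all subsets of the data.

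We do not treat other kernels or data-dependent $h$. We have not optimized the logarithmic factors, and we report no experiments.

## II. A Bucket Structure for the Mode

### A. Cores and Shells

Rescale so that $h=1$, and write

$$\ell_i(x)=1-\|x-X_i\|^2,\quad F(x)=\sum_i\ell_i(x)_+,\quad F^*=\max F,\quad S(x)=\{i:\ell_i(x)>0\}.$$

A *cube* is a closed dyadic cube, and a *bucket* is a cube of side 1. Let $M$ be the least power of two such that no bucket holds more than $M$ observations. Then

$$\text{a ball of radius }O(1)\text{ holds }O(M)\text{ observations},\qquad F^*\ge c_0M, \tag{1}$$

where $c_0=1/(4d^d)$. For the second claim, cut the fullest bucket into $d^d$ equal parts and evaluate $F$ at the center of the fullest part. A bucket is *heavy* if at least $c_0M/2$ observations lie within distance 1 of it. There are $O(n/M)$ heavy buckets, and they contain all the modes.

The *moments* of an index set $S$ are $|S|$, $\sum_S X_i$, and $\sum_S\|X_i\|^2$. They determine the polynomial $F_S=\sum_{i\in S}\ell_i$ and, for nonempty $S$, the centroid $z_S$. We have

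$$F_S(x)=F_S(z_S)-|S|\,\|x-z_S\|^2,\qquad F_S\le F,\qquad F_{S(x)}(x)=F(x). \tag{2}$$

In particular, a mode $x^*$ is the centroid of $S(x^*)$.

The *core* of a cube $Q$ consists of the $i$ with $\ell_i>0$ throughout $Q$. Its *shell* consists of the other $i$ with $\ell_i>0$ somewhere in $Q$. We store the moments of the core and a list of the shell. The first lemma shows that shells are sparse near a maximum, however the data are placed.

**Lemma 2.1**

Let $F(x)\ge F^*-\Delta$.

a) For $0<u\le\frac12$, at most $C(Mu+\Delta/u)$ indices satisfy $|\ell_i(x)|\le u$.

b) If also $F(y)\ge F^*-\Delta$, $\|x-y\|\le\sqrt d$, and $\Delta\le F^*/2$, then

$$|S(x)\triangle S(y)|\ge cM\|x-y\|-C\sqrt{M\Delta}.$$

By (1), part a) extends to all $u=O(1)$.

### B. Scanning a Cube

Let $Q$ have side $s\le1$. We wish to approximate $S(x)$ on all of its subcubes of side $w$, at a cost that is nearly constant per subcube. To do so, we merge shell points whose polynomials $\ell_i$ nearly agree on the current cube. Trading angular against spatial resolution in this way is the idea behind the fast Radon transform [4]. Matheny and Phillips [14] shorten similar lists by random sampling.

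A *packet* is a set of observations, stored by its moments and one representative member $Y$. Initially, each shell point is a packet. Starting from $Q$, we process a cube of side $\sigma$ and center $q$ as follows.

Step 1) Add to the core every packet whose representative has $\ell_Y>0$ throughout the cube. Drop every packet with $\ell_Y\le0$ throughout the cube.

Step 2) Give each remaining packet the key

$$\big(\lfloor\|Y-q\|^2/w\rfloor,\ \lfloor\sigma(Y-q)/w\rfloor\big),$$

where the second truncation is coordinatewise. Sort the keys and merge packets with equal keys, retaining one representative.

Step 3) If $\sigma=w$, report the moments of the core. Otherwise, pass copies of the core moments and the packets to the $2^d$ children.

**Lemma 2.2**

Let $Q$ have $t$ shell points, and let $n^{-3}\le w\le s$. The scan takes time $O((t+(s/w)^d)\log^2n)$. For each subcube $P$ of side $w$, it reports the moments of a set $S_P$ such that

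$$S_P\triangle S(x)\subseteq\{i:|\ell_i(x)|\le\omega\}\quad\text{for all }x\in P,\qquad \omega=C_1w\log n.$$

### C. The Search

Let $\rho$ be the least power of two that is at least $M^{1/4}\log^5n$. Let $C_2$ be the constant of Lemma 2.1a), and let $C_3$ be sufficiently large.

Step 1) Find $M$ and the heavy buckets, with their cores and shells, by sorting bucket indices. Make the heavy buckets *active*. Let $w$ be the largest power of two not exceeding $1/\log^2n$.

Step 2) The active cubes have side $s=\min(1,\rho w)$. Scan each of them at resolution $w$.

Step 3) If $C_2M\omega<1$, return the centroids $z_{S_P}$ for which $F_{S_P}(z_{S_P})$ is largest, and stop.

Step 4) Let $U_P$ be the value of $F_{S_P}$ at the center of $P$. Retain $P$ if $U_P\ge\max U-C_3M\omega^2$, where the maximum is over all the subcubes just scanned.

Step 5) Replace the active cubes by the cubes of side $\min(1,\rho w/2)$ that contain a retained $P$. Obtain their exact cores and shells from those of the old active cubes. Halve $w$ and return to Step 2.

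We call one pass through Steps 2–5 a *round*.

**Theorem 2.1**

For every data set, the search returns all the modes after $O(\log n)$ rounds, in time $\tilde O(nM^{d-1})$. In every round after the first, $w\ge c/(M\log n)$, and each active cube contains a point $x$ with

$$F(x)\ge F^*-CMw^2\log^2n. \tag{3}$$

## III. Expected Time

### A. Arbitrary Distributions

**Theorem 3.1**

Let $d\ge2$ be fixed. For every distribution $\mu$ on $R^d$ and every nonrandom $h>0$, the expected time of the search on $n$ i.i.d. observations from $\mu$ is

$$\tilde O\big(n\,m^{(d/4-1)_+}\big).$$

The constants depend upon neither $\mu$ nor $h$. In particular, the expected time is $\tilde O(n)$ for $d\le4$, and $\tilde O(n^{d/4})$ for $d\ge4$.

Since atoms are allowed, the theorem covers bootstrap samples from any fixed data set. For a bounded density and $h$ of order $n^{-1/(d+4)}$, the bound for $d\ge4$ is $\tilde O(n^{2d/(d+4)})$, which is subquadratic in every dimension. The corresponding bound on the number of pieces of $f_n$ is of order $n^{5d/(d+4)}$.

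### B. Deleting Observations

One active cube costs $\tilde O(M+M^{d/4})$, so the problem is to count the active cubes.

**Theorem 3.2**

Let the data be i.i.d. Let $M_0\le2n$ and $s$ be nonrandom powers of two with $M_0^{-3/4}\log^3n\le s\le1$. Let $Z$ be the number of cubes of side $s$ that contain a point $x$ with

$$F(x)\ge F^*-\sqrt{M_0}\,s^2/\log n.$$

Then $E(Z\,I_{[M=M_0]})=O((n/M_0)\log^2n)$. If only the cubes inside one fixed bucket are counted, the bound is $O(\log^2n)$.

The reason is as follows. If $x$ is nearly maximal, delete a few observations just outside the unit ball around $x$. This leaves $F(x)$ unchanged and lowers $F$ at competing points, so that the location of $x$ can be recovered from the remaining data. One data set yields only one such location per bucket. On the other hand, the remaining data are still distributed much like an i.i.d. sample, by the next lemma.

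**Lemma 3.1**

Let the data be i.i.d. from $\mu$, let $A_1,A_2$ be disjoint Borel sets, and let $L\ge1$. There are nonrandom integers $k_1,k_2\le\sqrt n$, each zero or a power of two, and an event $\mathcal E$ determined by the data, with $P(\mathcal E)\ge1-4e^{-L/3}$, such that the following holds. On $\mathcal E$, delete $k_j$ observations chosen uniformly from those in $A_j$, $j=1,2$, and call the remaining sequence $X'$. Then

a) $P(\mathcal E,\ X'\in B)\le e^8\mu^{n-k_1-k_2}(B)$ for every Borel set $B$.

b) Condition on data in $\mathcal E$. Let $U$ be $A_2$ or $A_1\cup A_2$, and let $T$ be a nonempty subset of the $N$ observations in $U$. Except with probability $2e^{-L}$, at least $|T|/(5\sqrt{NL})-8L$ members of $T$ are deleted.

### C. Smooth Densities

**Theorem 3.3**

Let the data be i.i.d. with a bounded density $f$ that has bounded continuous second derivatives. Assume that

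$$\operatorname{vol}\{x:f(x)\ge\sup f-u\}=O(u^{d/2})\quad\text{as }u\downarrow0.$$

Let $h$ be nonrandom, with $hn^{1/(d+4)}$ bounded away from $0$ and $\infty$. Then the expected time of the search is $\tilde O(n)$ for every fixed $d\ge2$. Here the constants may also depend upon $f$ and the bounds on $h$.

The volume condition holds when $f$ has finitely many global maxima, each with a nonsingular Hessian.

## IV. Limits on Improvement

### A. Conditional Lower Bounds

MAX-$k$-SAT asks for the largest number of simultaneously satisfiable clauses in a set of clauses of at most $k$ literals in $v$ Boolean variables.

**Theorem 4.1**

Let $d\ge3$ and $h=1$. Consider randomized word RAM algorithms that receive points with $O(\log n)$-bit coordinates and return a mode with probability at least $3/4$. Suppose that there is either

a) such an algorithm for arbitrary data with time $O(n^\gamma)$, where $1\le\gamma<d-1$, or

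b) such an algorithm for i.i.d. data with expected time $O(n^\gamma)$ uniformly over the distribution, where $1\le\gamma<(d-1)/4$.

Then there is a $\delta>0$ such that, for every $k$, MAX-$k$-SAT can be solved with bounded error in time $O((2-\delta)^v)$.

The conclusion contradicts the randomized form of the strong exponential time hypothesis [10]. Under that hypothesis, the almost linear time for $d=3,4$ cannot be extended to arbitrary data. Nor can it be extended to all distributions when $d\ge6$.

### B. Summary of Complexities

The table gives the exponent of $n$. The last column assumes the hypothesis just mentioned.

| Data | Search of Section II | Lower bound |
|---|---|---|
| Arbitrary | $d$ | $d-1$ |
| I.i.d., uniformly over $\mu$ and $h$ | $\max(1,d/4)$ | $(d-1)/4$ |
| As in Theorem 3.3 | $1$ | — |

We have not closed the gaps in the first two rows. In particular, we do not know whether almost linear expected time is possible for all distributions when $d=5$.

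## Appendix with Proofs

### Proof of Lemma 2.1

*Proof of a):* Put $v=2du$, and let $e_1,\dots,e_d$ be the coordinate vectors. Then

$$\sum_{k=1}^d\big(F(x+ve_k)+F(x-ve_k)-2F(x)\big)\le2d\Delta.$$

With $\ell=\ell_i(x)$ and $p_k=2v\langle X_i-x,e_k\rangle$, observation $i$ contributes

$$(\ell-v^2+p_k)_++(\ell-v^2-p_k)_+-2\ell_+$$

to the $k$th term. This is at least $-2v^2$ by convexity, and it vanishes for all but $O(M)$ observations. It is also at least $|p_k|-|\ell|-v^2$.

If $|\ell|\le u$, then $\|X_i-x\|\ge\frac12$, so $\sum_k|p_k|\ge v$. The total contribution of such an $i$ is therefore at least $du-dv^2$. If there are $N$ such indices, we obtain $Ndu\le2d\Delta+O(Mu^2)$.

*Proof of b):* By (2), $|S(x)|\,\|x-z_{S(x)}\|^2\le\Delta$. Hence $\sum_{S(x)}(X_i-x)$ has norm $O(\sqrt{M\Delta})$, and so does $\sum_{S(y)}(X_i-y)$. Now

$$|S(x)|\,(y-x)=\sum_{S(x)}(X_i-x)-\sum_{S(x)}(X_i-y).$$

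The last sum differs from $\sum_{S(y)}(X_i-y)$ by $|S(x)\triangle S(y)|$ terms, each of norm at most $1+\sqrt d$. Finally, $|S(x)|\ge F(x)\ge c_0M/2$. ∎

### Proof of Lemma 2.2

We have

$$\ell_Y(x)=1-\|Y-q\|^2+2\langle Y-q,x-q\rangle-\|x-q\|^2.$$

Thus two representatives with equal keys have polynomials that differ by at most $(d+1)w$ on the current cube. The recursion has depth $O(\log n)$, so the polynomial of every member of a packet stays within $O(w\log n)$ of that of its representative.

It follows that, on a final cube $P$, the observations in the reported core have $\ell_i\ge-\omega$, and the dropped ones have $\ell_i\le\omega$. For a packet still present at $P$, the function $\ell_Y$ vanishes somewhere in $P$. Hence $|\ell_Y|=O(w)$ on $P$, and the members of the packet have $\ell_i\le\omega$ as well. This proves the inclusion.

After Step 1 of the scan, every representative satisfies $\big|\|Y-q\|-1\big|\le\sqrt d\,\sigma$. The first entry of the key therefore takes $O(\sigma/w)$ values. Each value confines $Y-q$ to a spherical shell of bounded radius and of volume $O(w)$, because $d\ge2$.

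Consider the grid of mesh $w/\sigma$. The boundary of this shell meets $O((\sigma/w)^{d-1})$ cells. Its interior contains $O(w(\sigma/w)^d)=O((\sigma/w)^{d-1})$ cells. So $O((\sigma/w)^d)$ packets remain after merging. There are $(s/\sigma)^d$ cubes of side $\sigma$, which gives $O((s/w)^d)$ packets at each depth. Sorting accounts for the second logarithm. ∎

### Proof of Theorem 2.1

Every round has $\omega\le\frac12$. If the search did not stop in the previous round, then $2C_2M\omega\ge1$. This gives the lower bound on $w$ and the number of rounds.

Fix a mode $x^*$, and suppose that it lies in an active cube, as it does initially. Let $P\ni x^*$ be a scanned subcube. By Lemmas 2.1a) and 2.2,

$$|S_P\triangle S(x^*)|\le C_2M\omega.$$

Each index in this difference has $|\ell_i|=O(\omega)$ at the center of $P$. By (2), $F_{S(x^*)}$ is at least $F^*-O(Mw^2)$ there. Therefore $U_P\ge F^*-C_3M\omega^2$.

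No value $U_{P'}$ exceeds $F^*$, so $P$ is retained, and $x^*$ stays in an active cube. Moreover, at the center of any retained $P'$ we have $F\ge U_{P'}\ge F^*-2C_3M\omega^2$. This proves (3).

In the last round, $C_2M\omega<1$ forces $S_P=S(x^*)$. Thus $z_{S_P}=x^*$ and $F_{S_P}(z_{S_P})=F^*$. Since $F_S(z_S)\le F(z_S)\le F^*$ for every nonempty $S$, the output is exactly the set of modes.

For the time bound, note that a round has $O(ns^{-d}/M)$ active cubes. The shell of each, and the list from which that shell is extracted, have size $O(Ms)$. This follows from (1) when $s=1$, and from (3) and Lemma 2.1a) when $s=\rho w<1$. A round therefore costs $\tilde O(ns^{1-d}+nw^{-d}/M)=\tilde O(nM^{d-1})$. ∎

### Proof of Lemma 3.1

Let $a_j=n\mu(A_j)$, and let $N_j$ be the number of observations in $A_j$.

- If $a_j\ge16L$, let $k_j$ be the largest power of two not exceeding $\sqrt{a_j/L}$, and require $|N_j-a_j|\le\sqrt{a_jL}$.
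- Otherwise, let $k_j=0$ and require $N_j\le32L$.

Let $\mathcal E$ be the event that these requirements hold for $j=1,2$. Chernoff's bound gives its probability.

*Proof of a):* Delete the observations one at a time. There are at most $n^{k_1+k_2}$ ordered lists of deleted positions. For a given list, the observations in those positions fall in the required sets with probability $\prod_j\mu(A_j)^{k_j}$, independently of the others. The list is then chosen with probability at most $\prod_j(N_j')^{-k_j}$, where $N_j'$ counts the members of $X'$ in $A_j$.

On $\mathcal E$, the density of $X'$ with respect to $\mu^{n-k_1-k_2}$ is thus at most $\prod_{j:k_j>0}(a_j/N_j')^{k_j}$. Also, $N_j'\ge a_j-2\sqrt{a_jL}$ when $k_j>0$. Since $(1-u)^{-1}\le e^{2u}$ on $[0,\frac12]$, each factor is at most $\exp(4k_j\sqrt{L/a_j})\le e^4$.

*Proof of b):* Let $T_j$ be the part of $T$ in $A_j$, which we may assume nonempty, and put $b_j=|T_j|/(5\sqrt{N_jL})$. It suffices to show that at least $b_j-4L$ members of $T_j$ are deleted, except with probability $e^{-L}$. This is trivial if $b_j\le4L$, which includes the case $k_j=0$.

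Otherwise, $N_j\le5a_j/4$ gives $k_j\ge0.4\sqrt{N_j/L}$. The number deleted from $T_j$ is then hypergeometric with mean at least $2b_j>8L$. Chernoff's bound applies to it [8], so it falls below half its mean with probability at most $e^{-L}$. ∎

### Proof of Theorem 3.2

The assumptions imply $M_0\ge\log^4n$. Put

$$\Delta=\frac{\sqrt{M_0}\,s^2}{\log n},\qquad b=\min\big(\sqrt d,\ M_0^{-1/2}\log^2n\big),\qquad L=C_4\log n,$$

where $C_4$ is large.

*A recovery rule.* Let $X'$ be any sequence of at most $n$ points, with associated functions $F'$ and $S'$. Consider each bucket $Q_0$ that has at least $c_0M_0/2$ of these points within distance 1. Among the $y\in Q_0$ with $F'(y)\ge\max_{Q_0}F'-\Delta$, take those with the largest $|S'(y)|$. Mark the lexicographically first cube of side $s$ in $Q_0$ that contains one of them.

Let $\Lambda(X')$ be the set of cubes of side $s$ within distance $\Gamma s$ of a marked cube, where the constant $\Gamma\ge1$ is fixed below. This rule is measurable, and $|\Lambda(X')|=O(n/M_0)$. Only $O(1)$ members of $\Lambda(X')$ lie in any one bucket.

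*The deletion.* Fix a cube $Q$ of side $s$, and apply Lemma 3.1 to

$$A_2=\{z:1\le\operatorname{dist}(z,Q)\le1+b\},\qquad A_1=\{z:1+b<\operatorname{dist}(z,Q)\le1+\sqrt d\}.$$

Call the deletion *regular* if $\mathcal E$ holds and the conclusion of Lemma 3.1b) holds for every eligible set $T$ cut out of the data by a closed ball and the complement of an open ball. There are $n^{O(1)}$ such sets. The deletion is therefore regular except with probability $n^{-C}$, where $C$ can be made as large as we wish by the choice of $C_4$.

Suppose that $M=M_0$, that $Q$ contains a point $x$ with $F(x)\ge F^*-\Delta$, and that the deletion is regular. We claim that $Q\in\Lambda(X')$.

No member of $S(x)$ is deleted, so $F'(x)=F(x)\ge c_0M/2$. Hence the rule considers the bucket $Q_0\supseteq Q$. Since $F'\le F$, the point $x$ is one of its candidates. Let $y$ be a selected point in the marked cube. Then

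$$F(y)\ge F'(y)\ge F^*-2\Delta,\qquad |S(y)|\ge|S'(y)|\ge|S(x)|. \tag{4}$$

Put $D=\|x-y\|\le\sqrt d$, and assume for a contradiction that $D>\Gamma s$. Then $\Delta\le\sqrt M D^2$. Lemma 2.1b) and the second part of (4) give

$$|S(y)\setminus S(x)|\ge\tfrac12|S(x)\triangle S(y)|\ge c_1MD.$$

By Lemma 2.1a), the number of indices with $|\ell_i(x)|\le\theta D$ or $|\ell_i(y)|\le\theta D$ is $O(\theta MD+\sqrt M D/\theta)$. For a sufficiently small constant $\theta$ and large $n$, the set

$$T=\{i:\ell_i(y)\ge\theta D,\ \ell_i(x)\le-\theta D\}$$

thus has at least $c_1MD/2$ members. They satisfy $1+\theta D/3\le\|X_i-x\|\le1+D$. Take $\Gamma=3\sqrt d/\theta$. Then all members of $T$ lie in $A_1\cup A_2$, and they lie in $A_2$ if $D\le b$.

If $D>b$, take $U=A_1\cup A_2$. Then $N=O(M)$, and

$$\frac{|T|}{\sqrt{NL}}\ge\frac{c\sqrt M\,D}{\sqrt{\log n}}\ge c\log^{3/2}n.$$

If $D\le b$, take $U=A_2$. Since $s\le b$, the observations in $A_2$ have $|\ell_i(x)|=O(b)$. Lemma 2.1a) gives $N=O(Mb)=O(\sqrt M\log^2n)$, and so

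$$\frac{|T|}{\sqrt{NL}}\ge\frac{cM^{3/4}s}{\log^{3/2}n}\ge c\log^{3/2}n.$$

In both cases $N=O(M)$, and the term $8L$ in Lemma 3.1b) is negligible. At least $c\sqrt M D/\sqrt{\log n}$ members of $T$ are therefore deleted. Each of them lowers the value at $y$ by at least $\theta D$. For large $n$,

$$F'(y)\le F^*-c\sqrt M D^2/\sqrt{\log n}<F^*-2\Delta.$$

This contradicts (4) and proves the claim.

*Summation.* Call a bucket *rare* if its 1-neighborhood has probability $p<n^{-d-5}$. A bucket can contribute to $Z\,I_{[M=M_0]}$ only if this neighborhood holds two observations, which has probability at most $n^2p^2$. The values of $p$ sum to $O(1)$, and a bucket contains $O(n^d)$ cubes of side $s$. Hence rare buckets contribute $O(1)$ to the expectation.

The other buckets contain $n^{O(1)}$ cubes, so irregular deletions contribute $O(1)$ as well. Group these cubes by their pair $(k_1,k_2)$. There are $O(\log^2n)$ pairs, and the rule $\Lambda$ does not depend upon $Q$. By the claim and Lemma 3.1a),

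$$E(Z\,I_{[M=M_0]})\le O(1)+e^8\sum_{(k_1,k_2)}\int|\Lambda|\,d\mu^{n-k_1-k_2}=O\Big(\frac n{M_0}\log^2n\Big).$$

Summing only over the cubes in one bucket gives the second statement. ∎

### Proof of Theorem 3.1

Each bucket has probability $p=O(m/n)$, and it holds $j$ or more observations with probability at most $(enp/j)^j$. Summing over the buckets shows that $M\le C(m+\log n)$, except with probability $n^{-d-1}$. By Theorem 2.1, the exceptional event adds $O(1)$ to the expected time.

An active cube costs $\tilde O(M+\rho^d)=\tilde O(M^{\max(1,d/4)})$. A round with $s=1$ has $O(n/M)$ active cubes. In a round with $s=\rho w<1$, Theorem 2.1 and the choice of $\rho$ give

$$s\ge M^{-3/4}\log^3n,\qquad CMw^2\log^2n\le\sqrt M s^2/\log n.$$

By (3), the active cubes are then among those counted in Theorem 3.2. Each pair $(M_0,s)$ contributes $\tilde O(nM_0^{(d/4-1)_+})$ to the expected time, and there are $O(\log^2n)$ pairs with $M_0\le C(m+\log n)$. ∎

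### Proof of Theorem 3.3

With probability $1-O(n^{-d-1})$, the neighborhood of every rare bucket holds at most one observation, and $|F-EF|=O(\sqrt{nh^d\log n})$ on all the other buckets. The latter follows from Bernstein's inequality on a grid of mesh $1/n$, since $F$ is $2n$-Lipschitz. The complementary event is negligible by Theorem 2.1.

Return to the original coordinates, in which buckets have side $h$. The bias of $f_n$ is $O(h^2)$, and $nh^d$ is of order $h^{-4}$. Therefore

$$f_n\le f+O(h^2\log n),\qquad \sup f_n\ge\sup f-O(h^2\log n).$$

By (1), $M$ is of order $h^{-4}$, so $\rho$ is of order $h^{-1}\log^5n$.

The first round costs $\tilde O(n)$. In a later round, (3) shows that each active cube contains a point $x$ with $f(x)\ge\sup f-u$, where $u=O((w^2+h^2)\log^2n)=o(1)$. Bounded second derivatives imply $\|\nabla f(x)\|^2=O(\sup f-f(x))$. Thus $f\ge\sup f-O((w^2+h^2)\log^2n)$ throughout the bucket of $x$. By the volume condition, the active cubes lie in a nonrandom set of $\tilde O((1+w/h)^d)$ buckets.

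When $s=1$, we have $w\ge1/\rho$, and the shells have total size $O(n)$. Such a round costs

$$\tilde O\big(n+(1+w/h)^dw^{-d}\big)=\tilde O(n+h^{-d})=\tilde O(n).$$

When $s<1$, we have $w=O(h)$, so only $\tilde O(1)$ fixed buckets are involved. The second statement of Theorem 3.2 gives $\tilde O(1)$ active cubes on average. Each costs $\tilde O(M+h^{-d})=\tilde O(n)$. ∎

### Proof of Theorem 4.1

Fix $k$ and a large integer $b$. Take a formula with $v$ variables, $\kappa=v^{O(1)}$ clauses, and optimum $\mathrm{OPT}$. In this proof, constants may depend upon $k$ and $b$, the symbol $O^*$ hides powers of $v$, and $v$ is large. Write $g(x,z)=(1-\|x-z\|^2)_+$, which is 2-Lipschitz in each argument. We place the data on rays from the origin so that $F$ has a ridge along a sphere, and encode the formula in the height of the ridge.

*1) The ridge.* Let $U$ be one coordinate of a uniform random unit vector. Its density is bounded and log-concave, since $d\ge3$. For $\|x\|=r$, the average of $g(x,tu)$ over unit vectors $u$ is

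$$G_t(r)=E(1-r^2-t^2+2rtU)_+ .$$

The function $G_1(r)=rE(2U-r)_+$ is $r$ times a log-concave function, so $(\log G_1)''\le-1/r^2$ on $(0,2)$. It therefore has a unique maximizer, at which $G_1''<0$. This maximizer is below 1, because $G_1'(r)=2E((U-r)I_{[2U>r]})<0$ on $[1,2)$.

For $r$ in a small interval around the maximizer, $\partial_r^2G_t(r)$ is essentially bounded, uniformly in $t\in[0,2]$, and is continuous near $t=1$. Let $\beta$ be a strictly positive polynomial probability density on $[0,2]$, and put $G=\int G_t\,\beta(t)\,dt$. If $\beta$ is concentrated closely enough near 1, then $G$ is uniformly close to $G_1$, and $G''$ is close to $G_1''$ on that interval. Fix such a $\beta$. There is then an $R\in(0,1)$ with

$$G(r)\le G(R)-c(r-R)^2,\qquad0\le r\le3. \tag{5}$$

Put $r_1=(1+R)/2$.

The Gauss product rule of order $q=v^2$ on the unit sphere integrates all polynomials of degree below $2q$ exactly [17]. Its weights sum to one. Each is at least $q^{-O(1)}$, since a Gauss weight is the reciprocal of a sum of $q$ squares of orthonormal Gegenbauer polynomials, which are polynomially bounded.

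Apply any rotation of this rule to $u\mapsto\int g(x,tu)\beta(t)\,dt$. By equicontinuity, the result is $G(\|x\|)+o(1)$, uniformly in $x$. For $\|x\|\le r_1$, the error is $O(e^{-cq})$. Indeed, with $a=\langle x,u\rangle$, the integral is then a polynomial in $\|x\|^2$, $a$, and its upper limit $a+\sqrt{1-\|x\|^2+a^2}$. It is thus analytic and bounded as a function of $a$ in a fixed complex neighborhood of $[-1,1]$.

*2) The formula.* Divide the variables evenly among $d-1$ numbers $y_i\in[0,1]$. Assign them to consecutive binary digits, inserting the digits 01 after every $b$ variables and at the end. Each $y_i$ then has $(1+2/b)v/(d-1)+O(1)$ digits. If digit $l+1$ of $y_i$ carries a variable, then $2^ly_i$ is at distance at least $2^{-b-2}$ from every multiple of $\frac12$.

Let $\psi$ be the Fejér mean of order $C\kappa$ of the 1-periodic indicator of $[\frac12,1)$. We have $0\le\psi\le1$. For large $C$, its error at the points just described is at most $1/(4k\kappa)$.

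For $x\in R^d$, put $y_i=x_i d/R$ for $i<d$. Let $\Phi(x)$ be the expected fraction of satisfied clauses when the variables are independently true with probabilities $\psi(2^ly_i)$. Then $0\le\kappa\Phi\le\mathrm{OPT}$ everywhere. Every $y\in[0,1]^{d-1}$ arises from a point of the sphere $\|x\|=R$, so

$$\max_{\|x\|=R}\kappa\Phi(x)\ge\mathrm{OPT}-\tfrac14. \tag{6}$$

Expanding the products gives

$$\Phi(x)=\sum_{j=1}^Ja_j\cos(\lambda_j\langle x,u_j\rangle+\theta_j),$$

where $J=v^{O(1)}$, $|a_j|\le2$, $\|u_j\|=1$, and $0\le\lambda_j\le B$, with

$$B=v^{O(1)}\,2^{(1+2/b)v/(d-1)}.$$

*3) A measure.* The function $\pi(t)=(t^2+R^2-1)/(2t)$ is increasing for $t>0$ and maps $[1-R,1+R]$ onto $[-R,R]$. For $\|x\|=R$,

$$g(x,tu)=2t\,(\langle x,u\rangle-\pi(t))_+ .$$

Fix a piecewise polynomial $C^2$ function $\zeta$ that equals 1 on $[-R,R]$ and is supported in $\pi([(1-R)/2,\,2])$. Put

$$\phi_j(a)=\zeta(a)\cos(\lambda_ja+\theta_j),\qquad \sigma_j(t)=\frac{\phi_j''(\pi(t))\,\pi'(t)}{2t},\qquad V_j(x)=\int_0^2g(x,tu_j)\,\sigma_j(t)\,dt.$$

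Since $\phi_j(a)=\int\phi_j''(z)(a-z)_+\,dz$, we have $\sum_ja_jV_j=\Phi$ on the sphere. Also $\sigma_j=O(B^2)$, and integration by parts shows that its integral over any interval is $O(B)$. The gradient of $V_j$ is the integral of $2(tu_j-x)\sigma_j(t)$ over the interval where $\|x-tu_j\|<1$. A second integration by parts shows that $V_j$ is $O(B)$-Lipschitz on $R^d$.

Average $J$ rotated copies of the quadrature rule, the $j$th of which has $u_j$ as a node. Let $p_0\ge v^{-O(1)}$ be the smallest resulting weight, and put

$$\epsilon=\frac{p_0}{v\kappa J^2B^2},\qquad\eta=\frac{\epsilon}{v\kappa}.$$

For a node $u$ of weight $p$, give the ray $\{tu:0\le t\le2\}$ the density $p\beta(t)$. On the ray of $u_j$, add $\epsilon a_j\sigma_j(t)=O(p_0/v)$. This defines a positive measure $\nu$ of mass $1+o(1)$ on at most $1/p_0$ rays, with density at least $cp_0$ on each.

Let $F_\nu(x)=\int g(x,z)\,d\nu(z)$. On the sphere,

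$$F_\nu=G(R)+\epsilon\Phi+O(\eta).$$

Let $\hat x$ be a point of the sphere nearest to $x$, and put $D=\|x-\hat x\|$. For $\|x\|\le r_1$, (5) gives

$$F_\nu(x)\le G(R)-cD^2+\epsilon\Phi(\hat x)+O(\epsilon JBD+\eta)\le G(R)+\epsilon\Phi(\hat x)+O(\eta),$$

because $(\epsilon JB)^2\le\eta$. For $\|x\|>r_1$, we have $F_\nu(x)\le G(R)-c$. Together with (6), this shows that

$$F_\nu(x)\ge\max F_\nu-O(\eta)\quad\Longrightarrow\quad|\kappa\Phi(\hat x)-\mathrm{OPT}|\le\tfrac14+o(1). \tag{7}$$

*4) The data.* Put $\tau=p_0\sqrt\eta$. Starting at the origin, cut each ray into intervals of mass $\tau$. Place one data point at the centroid of each, and discard the last, incomplete interval. All the intervals have length $O(\sqrt\eta)$. The discarded ones have total mass $o(1)$, and they are at distance greater than 1 from the ball $\|x\|\le r_1$.

For fixed $x$, the function $t\mapsto g(x,tu)$ is piecewise quadratic with at most two knots. The intervals without a knot cause a total error $O(\eta)$. Those with a knot cause a total error $O(\tau\sqrt\eta/p_0)=O(\eta)$. Consequently, $\tau F=F_\nu+O(\eta)$ for $\|x\|\le r_1$, and $\tau F=F_\nu+o(1)$ everywhere. Rounding the coordinates to $O(v)$ bits preserves both estimates. By (7), any point that maximizes $\tau F$ to within $O(\eta)$ determines $\mathrm{OPT}$.

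The number of data points is of order $1/\tau$, which is at least $B$ and is $O^*(B)$. They can be computed in time $O^*(B)$, since the densities are explicit piecewise analytic functions that can be integrated to $O(v)$ bits on intervals of length $1/B$ in time $v^{O(1)}$. Under a), we therefore find $\mathrm{OPT}$ in time $O^*(B^\gamma)$.

Under b), draw $\lceil v^2/\eta^2\rceil=O^*(B^4)$ independent observations uniformly from this data set. Apply Hoeffding's inequality [8] on a grid of mesh $\eta$ in the ball of radius 4. With probability $1-o(1)$, the sample average of $g(x,\cdot)$ is within $O(\eta)$ of its expectation for all $x$. A mode of the sample then determines $\mathrm{OPT}$. Stopping the algorithm at 20 times its expected time bound gives success probability at least $2/3$, in time $O^*(B^{4\gamma})$.

In either case, $b$ can be chosen, independently of $k$, so that the time is $O((2-\delta)^v)$ for some $\delta>0$ that does not depend upon $k$. ∎

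## References

[1] C. Abraham, G. Biau, and B. Cadre, "Simple estimation of the mode of a multivariate density," *Canad. J. Statist.*, vol. 31, pp. 23–34, 2003.

[2] E. Arias-Castro, W. Qiao, and L. Zheng, "Estimation of the global mode of a density: Minimaxity, adaptation, and computational complexity," arXiv:2104.07870, 2021.

[3] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, pp. 855–881, 2006.

[4] M. L. Brady, "A fast discrete approximation algorithm for the Radon transform," *SIAM J. Comput.*, vol. 27, pp. 107–119, 1998.

[5] D. Comaniciu and P. Meer, "Mean shift: A robust approach toward feature space analysis," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 24, pp. 603–619, 2002.

[6] L. Devroye and F. Machell, "Data structures in kernel density estimation," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. PAMI-7, pp. 360–366, 1985.

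[7] V. A. Epanechnikov, "Non-parametric estimation of a multivariate probability density," *Theory Probab. Appl.*, vol. 14, pp. 153–158, 1969.

[8] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Ass.*, vol. 58, pp. 13–30, 1963.

[9] K. Huang, X. Fu, and N. D. Sidiropoulos, "On convergence of Epanechnikov mean shift," arXiv:1711.07441, 2017.

[10] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, vol. 62, pp. 367–375, 2001.

[11] J. C. H. Lee, J. Li, C. Musco, J. M. Phillips, and W. M. Tai, "Finding the mode of a kernel density estimate," arXiv:1912.07673, 2019.

[12] T.-Y. Liu and H. Jiang, "Minimizing sum of truncated convex functions and its applications," *J. Comput. Graph. Statist.*, vol. 28, pp. 1–10, 2019.

[13] X. Luo, C. Musco, and C. Widdershoven, "Dimensionality reduction for general KDE mode finding," arXiv:2305.18755, 2023.

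[14] M. Matheny and J. M. Phillips, "Approximate maximum halfspace discrepancy," arXiv:2106.13851, 2021.

[15] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, pp. 105–113, 1987.

[16] E. Parzen, "On estimation of a probability density function and mode," *Annals Math. Statist.*, vol. 33, pp. 1065–1076, 1962.

[17] A. H. Stroud, *Approximate Calculation of Multiple Integrals*. Englewood Cliffs, NJ: Prentice-Hall, 1971.
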